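# Markov chain Monte Carlo for the mean of a Dirichlet process when the mean does not exist

Claude

*Autonomous unpublished manuscript*

The mean of a Dirichlet process exists only if its parameter $\alpha$ has a logarithmic moment, but the Markov chain used to simulate this mean can be run for any $\alpha$. We determine what it then computes. For every $\alpha$ on the real line that is not concentrated at one point, the $n$-step distribution, divided by an explicit constant, converges in total variation on bounded sets. The limit is given by a renormalized Cifarelli–Regazzini identity. Up to a factor it is the only locally finite invariant measure, even when the chain is transient, and it is the σ-finite law of the mean of a Dirichlet process 'conditioned to have a mean'. When the tail of $\alpha$ varies regularly on the logarithmic scale, we find the exact order of the error on large bounded windows. If in addition the index of variation is below $-1$, so that the mean does exist, the renormalization improves the error of the usual algorithm on bounded sets by a factor of order $n$.

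*Keywords:* Cifarelli–Regazzini identity; Dirichlet process; infinite invariant measure; Markov chain Monte Carlo; mean functional; strong ratio limit theorem

## 1. Introduction

In this paper we ask what the algorithm of Guglielmi and Tweedie (2001) estimates when its target, the law of the mean of a Dirichlet process, does not exist.

Let $\alpha$ be a finite measure on $\mathbb R$ with total mass $a>0$, put $\alpha_0=\alpha/a$, and let $P_\alpha$ be a Dirichlet process with parameter $\alpha$ (Ferguson 1973). *Our only standing assumption is that $\alpha_0$ is not a point mass.* Take independent variables $X_n\sim\alpha_0$ and $Y_n\sim Beta(a,1)$, $n\ge1$. Starting from $P_0=\delta_x$ and $\Gamma_0=x$, define

$$P_n=(1-Y_n)\delta_{X_n}+Y_nP_{n-1},\qquad \Gamma_n=(1-Y_n)X_n+Y_n\Gamma_{n-1}. \tag{1}$$

Thus $\Gamma_n$ is the mean of $P_n$. We write $P^n(x,\cdot)$ for its law.

Feigin and Tweedie (1989), who introduced these chains, showed that $\int|u|P_\alpha(du)$ is almost surely finite if

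$$\int\log(1+|u|)\,\alpha(du)<\infty, \tag{2}$$

and almost surely infinite otherwise. Under (2), $P^n(x,\cdot)$ converges to the law $\mathcal M_\alpha$ of the mean of $P_\alpha$. This law satisfies

$$\int(z-y)^{-a}\mathcal M_\alpha(dy)=\exp\Big\{-\int\log(z-u)\,\alpha(du)\Big\},\qquad \operatorname{Im}z>0 \tag{3}$$

(Cifarelli and Regazzini 1990; Lijoi and Regazzini 2004).

If (2) fails, neither side of (3) has a meaning. Yet (1) is as easy to run as before. Trace plots with common innovations and different initial values still merge, and one can still draw a histogram of the simulated values that fall in a plotting window. Does this histogram settle down, and if so, to what?

We show that it always does, in any window charged by the following measure. There is a locally finite measure $\mathcal M^*_\alpha$ such that

$$\int(z-y)^{-a}\mathcal M^*_\alpha(dy)=\exp\Big\{-\int\log\frac{z-u}{\sqrt{1+u^2}}\,\alpha(du)\Big\},\qquad \operatorname{Im}z>0. \tag{4}$$

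For every $x$ we have $P^n(x,A)/c_n\to\mathcal M^*_\alpha(A)$, uniformly over the Borel subsets $A$ of any bounded set, where

$$c_n=\frac a{n!}\int_1^\infty\Big\{\frac12\int\log\frac{r^2+u^2}{1+u^2}\,\alpha(du)\Big\}^n\frac{dr}{r^{a+1}}. \tag{5}$$

No condition is placed on the size, regularity or balance of the tails of $\alpha$. The proof rests on an exact version of (3) for $\Gamma_n$ at finite $n$.

Previous work on (1) assumes (2). Guglielmi and Tweedie (2001) prove geometric ergodicity when $\alpha$ has a first moment. Roberts and Rosenthal (2002) obtain quantitative bounds by coupling, Jarner and Tweedie (2002) characterize geometric and polynomial ergodicity through moments of $\alpha$, and Favaro *et al.* (2012) study a larger family of chains.

The failure of (2) has been studied for general recursions $Z_n=M_nZ_{n-1}+Q_n$. Buraczewski and Iksanov (2015) prove limit theorems on the logarithmic scale, under regular variation; these describe the mass that escapes to infinity. For non-negative coefficients, Alsmeyer *et al.* (2017) give conditions for recurrence and for transience, and Zerner (2018) gives an exact test under boundedness and regularity assumptions. In the recurrent case, results of Benda give an essentially unique locally finite invariant measure (see Peigné and Woess 2011). There is a parallel theory for branching processes with immigration (Pakes 1979). These papers do not identify the invariant measure of (1) or the asymptotics of $P^n(x,A)$ for bounded $A$. To our knowledge both are new when (2) fails.

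Section 2 contains the limit theorem, which we deduce from two estimates proved in Section 3. In Section 4 we find the rate of convergence and compare many short runs with one long run. Section 5 identifies the random distribution whose mean is governed by $\mathcal M_\alpha^*$, and Section 6 gives examples.

## 2. The renormalized Markov chain

Let $\mathbb H$ be the open upper half-plane; powers and logarithms take their principal values. We write $P$ for the transition kernel of $\Gamma_n$ and $\mu_n=P^n(x,\cdot)$. Fix $0<\varepsilon<\min(a,1)$. For a real signed measure $\nu$, possibly of infinite mass, put

$$\|\nu\|_\varepsilon=\int(1+|y|)^{-\varepsilon}|\nu|(dy),\qquad \hat\nu(z)=\int(z-y)^{-a}\nu(dy),\qquad [\nu]=\sup_{r\ge1}r^{a-\varepsilon/2}|\hat\nu(ir)|.$$

The measures with $\|\nu\|_\varepsilon<\infty$ form a Banach space, and convergence in this space implies convergence in total variation on bounded sets. Constants $C$ may depend on $\alpha$, $x$ and $\varepsilon$. For standard facts on regular variation we refer to Bingham *et al.* (1987).

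For $z\in\mathbb H$ define

$$\psi(z)=\int\log\frac{z-u}{\sqrt{1+u^2}}\,\alpha_0(du),\qquad G(z)=\psi'(z)=\int\frac{\alpha_0(du)}{z-u}.$$

The first integrand is bounded and continuous in $u$, and the right-hand side of (4) is $e^{-a\psi(z)}$. For $r\ge1$ let

$$\ell(r)=\exp\Big\{\frac12\int\log\frac{1+u^2}{1+u^2/r^2}\,\alpha(du)\Big\},\qquad h(r)=\operatorname{Re}\psi(ir)=\log r-\frac1a\log\ell(r),$$

and for $r>0$ let $\tau(r)=\int\min(1,|u|/r)\,\alpha_0(du)$. Then $\tau$ is positive and decreases to zero, $r\tau(r)$ is non-decreasing, and

$$\frac{r\ell'(r)}{\ell(r)}=\int\frac{u^2}{r^2+u^2}\,\alpha(du)\le a\tau(r),\qquad 0<h'(1)\le rh'(r)\le1. \tag{6}$$

Hence $\ell$ is increasing and slowly varying, with $\ell(1)=1$. Moreover, $\ell(\infty)<\infty$ if and only if (2) holds. The function $h$ has an inverse $\rho:[0,\infty)\to[1,\infty)$, and $\log\rho(s)\sim s$.

The variable $S_n=-\log(Y_1\cdots Y_n)$ has the gamma law with shape $n$ and rate $a$; we set $S_0=0$. Since $1/\ell(\rho(s))=ae^{as}\int_{\rho(s)}^\infty r^{-a-1}dr$, Fubini's theorem turns (5) into the first formula below. The second is a definition:

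$$c_n=\mathrm E\,\frac1{\ell(\rho(S_n))},\qquad d_n=\mathrm E\,\frac{\tau(\rho(S_n))}{\ell(\rho(S_n))}. \tag{7}$$

We begin with three facts about the transform. The first is a case of the classical formula for Dirichlet averages that underlies (3).

**Lemma 1.** *Let $0<\beta<\min(a,1)$.*

*(i) If $\nu\ge0$ and both $\nu$ and $\nu P$ integrate $(1+|y|)^{-a}$, then $(\widehat{\nu P})'=-aG\hat\nu$.*

*(ii) If $\|\nu\|_\beta<\infty$ and $\hat\nu(ir)=0$ for $1\le r\le2$, then $\nu=0$.*

*(iii) Let $\mathcal C_\beta$ be the space of real continuous $f$ with $(1+|t|)^\beta f(t)\to0$ at infinity, normed by $\sup_t(1+|t|)^\beta|f(t)|$. The span $\mathcal S$ of the real and imaginary parts of the functions $(ir-t)^{-a}$, $1\le r\le2$, is dense in $\mathcal C_\beta$.*

**Proof.** (i) The derivative of $t^a(z-(1-t)u-ty)^{-a}$ in $t$ is $(z-u)\,at^{a-1}(z-(1-t)u-ty)^{-a-1}$. Therefore

$$\mathrm E(z-(1-Y_1)u-Y_1y)^{-a-1}=(z-u)^{-1}(z-y)^{-a}.$$

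Integrate this against $\alpha_0(du)\nu(dy)$.

(ii) By analyticity, $\hat\nu$ and $\hat\nu''$ vanish on $\mathbb H$. For $\zeta\in\mathbb H$ and $s>0$ we have $|\zeta+is|\ge\max(|\zeta|,s)$, and

$$\int_0^\infty s^{a-1}(\zeta+is)^{-a-2}ds=\frac{i^{-a}\zeta^{-2}}{a(a+1)}.$$

Fubini's theorem gives $\int(z-y)^{-2}\nu(dy)=0$. So $\int(z-y)^{-1}\nu(dy)$ is constant. It vanishes at $i\infty$, and Stieltjes inversion gives $\nu=0$.

(iii) The dual of $\mathcal C_\beta$ consists of the measures with $\|\nu\|_\beta<\infty$. Apply (ii) and the Hahn–Banach theorem. □

The next two estimates are proved in Section 3. The first says that the transforms converge. The second converts this into convergence in norm.

**Proposition 1.** *(i) $\sup_{r\ge1}r^{a-\varepsilon/2}|\hat\mu_n(ir)-c_ne^{-a\psi(ir)}|\le Cd_n$.*

*(ii) $0\le c_n-c_{n+1}\le Cd_n$.*

*(iii) $d_n/c_n\to0$, and hence $c_{n+1}/c_n\to1$.*

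**Proposition 2.** *The map $\nu\mapsto\nu P$ is bounded for $\|\cdot\|_\varepsilon$, and there are $0<\theta<1$ and $C<\infty$ such that, whenever $\|\nu\|_\varepsilon<\infty$,*

$$\|\nu P\|_\varepsilon\le\theta\|\nu\|_\varepsilon+C[\nu]. \tag{8}$$

*If measures $\alpha^{(k)}$ of mass $a$ converge weakly to $\alpha$, then $\theta$ and $C$ can be chosen to serve for all $\alpha^{(k)}$ with $k$ large.*

Our main result is the following.

**Theorem 1.** *(i) There is a unique measure $\mathcal M^*_\alpha$ that integrates $(1+|y|)^{-\varepsilon}$ for every $\varepsilon>0$ and satisfies (4).*

*(ii) For every $x$ and every $0<\varepsilon<\min(a,1)$, we have $\|c_n^{-1}P^n(x,\cdot)-\mathcal M^*_\alpha\|_\varepsilon\to0$, and*

$$\|P^n(x,\cdot)-c_n\mathcal M^*_\alpha\|_\varepsilon\le C\sum_{j=0}^n\theta^{n-j}d_j. \tag{9}$$

*(iii) The locally finite invariant measures of $\Gamma_n$ are exactly the multiples of $\mathcal M^*_\alpha$, and $\mathcal M^*_\alpha([-r,r])\sim\ell(r)$ as $r\to\infty$. In particular, $\mathcal M^*_\alpha$ is finite if and only if (2) holds, and then $\mathcal M^*_\alpha=\ell(\infty)\mathcal M_\alpha$.*

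*(iv) If measures $\alpha^{(k)}$ of mass $a$ converge weakly to $\alpha$, then $\mathcal M^*_{\alpha^{(k)}}\to\mathcal M^*_\alpha$ vaguely.*

**Proof.** (i), (ii) Put $\nu_n=\mu_n/c_n$ and $b_n=c_n/c_{n+1}$, so that $\nu_{n+1}=b_n\nu_nP$ and $b_n\to1$. Note that $|e^{-a\psi(ir)}|=r^{-a}\ell(r)$. By Proposition 1, $[\nu_n]$ is therefore bounded, and $[\nu_n-\nu_m]\to0$ as $n,m\to\infty$. From (8),

$$\|\nu_{n+1}\|_\varepsilon\le b_n(\theta\|\nu_n\|_\varepsilon+C),$$

so $\|\nu_n\|_\varepsilon$ is bounded. A second application of (8) gives

$$\|\nu_{n+1}-\nu_{m+1}\|_\varepsilon\le\theta\|\nu_n-\nu_m\|_\varepsilon+o(1),\qquad n,m\to\infty.$$

Taking the upper limit shows that $(\nu_n)$ is a Cauchy sequence. Its limit $\mathcal M^*_\alpha$ is non-negative, and it is invariant because $P$ is bounded. By Proposition 1 it satisfies (4) at $z=ir$, $r\ge1$, and hence on $\mathbb H$. Lemma 1(ii) gives uniqueness and shows that the limit does not depend on $x$ or $\varepsilon$.

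For $D_n=\mu_n-c_n\mathcal M^*_\alpha$ we have $D_{n+1}=D_nP+(c_n-c_{n+1})\mathcal M^*_\alpha$. The two propositions give $\|D_{n+1}\|_\varepsilon\le\theta\|D_n\|_\varepsilon+Cd_n$, and (9) follows.

(iii) Let $\nu\ne0$ be a locally finite invariant measure, and put $V(r)=\nu([-r,r])$. Suppose $|X_1|\le r/2$. Then $|\Gamma_1|\le r$ if $|\Gamma_0|\le r$, and also if $|\Gamma_0|\le2r$ and $Y_1\le1/4$. Invariance gives

$$V(r)\ge\alpha_0([-r/2,r/2])\,\big\{V(r)+4^{-a}(V(2r)-V(r))\big\}.$$

Thus $V(2r)/V(r)\to1$, so $V$ is slowly varying and $\|\nu\|_\varepsilon<\infty$. By Lemma 1(i), $\hat\nu'=-aG\hat\nu$. Hence $\hat\nu=ce^{-a\psi}$ for some complex number $c$.

To identify $c$, use the bound $|(1+it)^{-a}-I_{[-1,1]}(t)|\le C\min(|t|,|t|^{-a})$. For fixed $k\in\mathbb Z$, the shell $2^kr<|y|\le2^{k+1}r$ has $\nu$-mass $o(V(r))$. For large $r$ its mass is at most $V(r)$ if $k<0$, and at most $2^{a(k+1)/2}V(r)$ if $k\ge0$. Summing over $k$, by dominated convergence,

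$$(ir)^a\hat\nu(ir)=\int(1+iy/r)^{-a}\nu(dy)\sim V(r).$$

On the other hand, $(ir)^ae^{-a\psi(ir)}\sim\ell(r)$, because $\operatorname{Im}\psi(ir)\to\pi/2$. So $V(r)\sim c\,\ell(r)$, which forces $c>0$. Lemma 1(ii) now gives $\nu=c\mathcal M^*_\alpha$. For $\nu=\mathcal M^*_\alpha$ we have $c=1$, and the remaining assertions follow.

(iv) Attach a subscript $k$ to the functions associated with $\alpha^{(k)}$. By tightness, $\sup_k\tau_k(r)\to0$, so (6) gives $\ell_k(r)\le Cr^{\varepsilon/2}$ uniformly in $k$. Thus $[\mathcal M^*_{\alpha^{(k)}}]$ is bounded for large $k$. By invariance and (8), so is $\|\mathcal M^*_{\alpha^{(k)}}\|_\varepsilon$. Since $\psi_k\to\psi$ pointwise, the integrals of functions in $\mathcal S$ converge. Lemma 1(iii) extends this to all of $\mathcal C_\varepsilon$. □

**Remark.** For $a=1$, the existence of a measure satisfying (4) also follows from the exponential representation of analytic maps between half-planes (Aronszajn and Donoghue 1956). Part (iv) shows that the limit is not peculiar to the recursion (1). If one truncates $\alpha$ instead, keeping its mass, then the proper laws of the resulting means converge to the same $\mathcal M^*_\alpha$ after multiplication by constants.

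## 3. The structure of the transition law

### 3.1. An exact formula after $n$ steps

We straighten the recursion in Lemma 1(i) by following the flow

$$\frac{d}{ds}F_s(z)=\frac1{G(F_s(z))},\qquad F_0(z)=z\in\mathbb H.$$

This is a semigroup of analytic maps of the kind studied by Berkson and Porta (1978); we check directly the properties that we need. The Cauchy–Schwarz inequality gives $\operatorname{Im}(1/G(w))\ge\operatorname{Im}w$. Hence, as long as the solution exists,

$$\operatorname{Im}F_s(z)\ge e^s\operatorname{Im}z,\qquad \psi(F_s(z))=\psi(z)+s. \tag{10}$$

In particular, $\operatorname{Im}\psi(w)=\int\arg(w-u)\,\alpha_0(du)$ is constant along an orbit. This number lies in $(0,\pi)$ and differs from $\arg w$ by at most $\pi\tau(|w|)$. Together with (10), this confines the orbit to a cone

$$\Omega_\kappa=\{w\in\mathbb H:\operatorname{Im}w\ge\kappa|w|\},\qquad\kappa>0.$$

One value of $\kappa$ serves for all the initial points $z=ir$, $r\ge1$, since $\operatorname{Im}\psi(ir)$ is continuous and tends to $\pi/2$.

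For $w\in\Omega_\kappa$ and real $u$,

$$|w-u|\ge\kappa\max(|w|,|u|). \tag{11}$$

It follows that $|wG(w)-1|\le\tau(|w|)/\kappa$. So $1/G$ grows at most linearly along an orbit, and $F_s(z)$ exists for all $s\ge0$.

**Proposition 3.** *For all $n\ge0$, $x\in\mathbb R$ and $z\in\mathbb H$,*

$$\int(z-y)^{-a}P^n(x,dy)=\mathrm E\big[e^{aS_n}(F_{S_n}(z)-x)^{-a}\big]. \tag{12}$$

**Proof.** By Lemma 1(i), the derivative of $\hat\mu_n(F_s(z))$ in $s$ is $-a\hat\mu_{n-1}(F_s(z))$. By (10), $|\hat\mu_n(F_s(z))|\le e^{-as}(\operatorname{Im}z)^{-a}$ for every $n$. Hence

$$\hat\mu_n(z)=a\int_0^\infty\hat\mu_{n-1}(F_s(z))\,ds=\mathrm E\big[e^{aS_1}\hat\mu_{n-1}(F_{S_1}(z))\big].$$

Now iterate, using $F_s\circ F_t=F_{s+t}$. □

Put $H_n=e^{a\psi}\hat\mu_n$. By (10), formula (12) becomes

$$H_n(z)=\mathrm E\,H_0(F_{S_n}(z)),\qquad H_0(w)=e^{a\psi(w)}(w-x)^{-a}. \tag{13}$$

In the coordinate $\psi$, one step of the chain is thus a translation by an exponential random variable.

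**Proof of Proposition 1.** (i) Let $w\in\Omega_\kappa$ and $t=|w|\ge1$. Then

$$\psi(w)-\log w+\frac1a\log\ell(t)=\int\log\frac{1-u/w}{\sqrt{1+u^2/t^2}}\,\alpha_0(du)=O(\tau(t)). \tag{14}$$

Indeed, the integrand is bounded by (11), and it is $O(|u|/t)$ for $|u|\le t/2$. In the same way, $\log(1-x/w)=O(1/t)=O(\tau(t))$. Consequently

$$H_0(w)=\ell(t)^{-1}\exp\{O(\tau(t))\}.$$

Now take $w=F_s(ir)$ with $r\ge1$ and $s\ge0$. The real parts of (10) and (14) give $h(t)-h(\rho(s))=h(r)+O(1)$. By (6),

$$-C\le\log\frac{|F_s(ir)|}{\rho(s)}\le C(1+\log r). \tag{15}$$

The lower bound shows that $\tau\le C\tau(\rho(s))$ on the interval between $t$ and $\rho(s)$. Integrating the first inequality of (6) over this interval, and using that $\ell$ increases, we obtain

$$\ell(\rho(s))H_0(F_s(ir))=e^\zeta,\qquad|\zeta|\le C(1+\log r)\,\tau(\rho(s)),\qquad\operatorname{Re}\zeta\le C. \tag{16}$$

Since $|e^\zeta-1|\le|\zeta|\max(1,e^{\operatorname{Re}\zeta})$, equations (7), (13) and (16) give

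$$|H_n(ir)-c_n|\le C(1+\log r)\,d_n.$$

Multiply by $r^{a-\varepsilon/2}|e^{-a\psi(ir)}|=r^{-\varepsilon/2}\ell(r)$, and recall that $\ell$ is slowly varying.

(ii) Let $g(s)=1/\ell(\rho(s))$. By (6), $0\le-g'(s)\le Cg(s)\tau(\rho(s))$, and the last expression decreases in $s$. Therefore

$$0\le g(S_n)-g(S_{n+1})\le C(S_{n+1}-S_n)\,g(S_n)\,\tau(\rho(S_n)).$$

Take expectations.

(iii) For any $T>0$,

$$d_n\le\Pr(S_n\le T)+\tau(\rho(T))c_n\le\frac{(aT)^n}{n!}+\tau(\rho(T))c_n.$$

Restricting the integral in (5) to $r\ge\rho(2T)$ gives $c_n\ge\rho(2T)^{-a}(2aT)^n/n!$. Hence $\limsup d_n/c_n\le\tau(\rho(T))$. Let $T\to\infty$. □

### 3.2. From transforms to total variation

Inequality (8) is of the two-norm type of Ionescu Tulcea and Marinescu (1950). It takes the place of drift and minorization conditions, and it does not require the chain to return anywhere. We first split off a smoothing part of the kernel.

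**Lemma 2.** *Let $0\le\varepsilon<\min(a,1)$ and $\omega(y)=(1+|y|)^{-\varepsilon}$. There are non-negative kernels $L,N$ and constants $\theta_0<1$, $C<\infty$ such that $P=L+N$ and $N\omega\le\theta_0\omega$, and such that for every Borel $f$ with $|f|\le\omega$ the function $Lf$ is locally Lipschitz, with*

$$|Lf(y)|\le C\omega(y),\qquad|(Lf)'(y)|\le\frac{C\omega(y)}{1+|y|}\quad a.e. \tag{17}$$

**Proof.** Write $Pf=\int T_uf\,\alpha_0(du)$, where $T_uf(y)=\mathrm Ef(u+Y_1(y-u))$. We claim that

$$T_u\omega\le C_0\omega\qquad\text{for all }u, \tag{18}$$

with $C_0$ depending only on $a$ and $\varepsilon$. This is clear if $|y|\le1$ or $|y-u|\le|y|/2$. Otherwise $|u+Y_1(y-u)|\ge|y||Y_1-t_0|/2$, where $t_0=u/(u-y)$. Since $\Pr(|Y_1-t_0|\le\eta)\le C\eta^{\min(a,1)}$, the expectation of $|Y_1-t_0|^{-\varepsilon}$ is bounded in $t_0$. This proves (18).

As $\alpha_0$ is not a point mass, there is $q<1$ such that all sufficiently short intervals have $\alpha_0$-mass at most $q$. Choose $\delta>0$ and $M<\infty$ so that this applies to intervals of length $4\delta$, and so that

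$$\theta_0:=q(1+2\delta)^\varepsilon+C_0\,\alpha_0(|u|>M)<1.$$

Let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to 0 on $[-\delta,\delta]$ and to 1 outside $[-2\delta,2\delta]$. Put

$$Lf(y)=\int_{|u|\le M}\chi(y-u)\,T_uf(y)\,\alpha_0(du),\qquad N=P-L.$$

If $|y-u|\le2\delta$, then $T_u\omega(y)\le(1+2\delta)^\varepsilon\omega(y)$. With (18), this gives $N\omega\le\theta_0\omega$. The first bound in (17) also follows from (18).

For $y\ne u$, taking the sign to be that of $y-u$,

$$T_uf(y)=a|y-u|^{-a}\int_0^{|y-u|}f(u\pm v)v^{a-1}dv.$$

This is locally Lipschitz in $y\neq u$, with derivative $a\{f(y)-T_uf(y)\}/(y-u)$ almost everywhere. For $|u|\le M$, we have $1+|y|\le C|y-u|$ wherever $\chi(y-u)\ne0$, and $\chi'(y-u)=0$ for $|y|>M+2\delta$. The second bound in (17) follows. □

**Proof of Proposition 2.** Boundedness follows from (18). Let $|f|\le\omega$ and $g=Lf$. Since $|\nu(Nf)|\le\theta_0\|\nu\|_\varepsilon$, it remains to estimate $\nu(g)$. We do so one dyadic scale at a time.

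Take a Lipschitz function $\phi$ with $I_{[-1,1]}\le\phi\le I_{[-2,2]}$. Put $\phi_0=\phi$, and $\phi_j(t)=\phi(t)-\phi(2t)$ for $j\ge1$. Then

$$g(y)=\sum_{j\ge0}2^{-j\varepsilon}g_j(2^{-j}y),\qquad g_j(t)=2^{j\varepsilon}\phi_j(t)g(2^jt).$$

The $g_j$ vanish outside $[-2,2]$, and for $j\ge1$ also on $[-\frac12,\frac12]$. By (17), they are bounded and Lipschitz uniformly in $j$ and $f$. Fix $\varepsilon<\beta<\min(a,1)$. By the Arzelà–Ascoli theorem, all the $g_j$ lie in one compact subset of $\mathcal C_\beta$.

Given $\eta>0$, Lemma 1(iii) therefore provides a *finite* subset of $\mathcal S$, independent of $f$, from which we can choose $v_j$ with

$$|g_j(t)-v_j(t)|\le\eta(1+|t|)^{-\beta}.$$

For $1\le r\le2$,

$$\Big|\int(ir-2^{-j}y)^{-a}\nu(dy)\Big|=2^{ja}|\hat\nu(i2^jr)|\le2^{j\varepsilon/2}[\nu].$$

Hence $|\int v_j(2^{-j}y)\nu(dy)|\le C_\eta2^{j\varepsilon/2}[\nu]$. Splitting the following sum at $2^j=1+|y|$, we also find

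$$\sum_{j\ge0}2^{-j\varepsilon}(1+2^{-j}|y|)^{-\beta}\le C_1\omega(y),$$

where $C_1$ depends only on $\varepsilon$ and $\beta$. Summing over $j$ gives $|\nu(g)|\le C_1\eta\|\nu\|_\varepsilon+C'_\eta[\nu]$. Choose $\eta$ so that $\theta=\theta_0+C_1\eta<1$, and take the supremum over $f$.

The constants depend on $\alpha$ only through $a$, $\delta$, $M$ and an upper bound for $\theta_0$. If $\alpha^{(k)}\to\alpha$ weakly, then small neighbourhoods of two distinct support points of $\alpha$ have $\alpha^{(k)}$-mass bounded away from zero for large $k$. So $q$ and $\delta$ can be chosen uniformly, and by tightness so can $M$. □

## 4. Rates of convergence and recurrence

Call a bounded Borel set $K$ a *window* if $\mathcal M^*_\alpha(K)>0$. Write $\nu(\cdot\mid K)=\nu(\cdot\cap K)/\nu(K)$, and let $\|\cdot\|$ denote total variation distance. Guglielmi and Tweedie (2001) point out that their algorithm can be implemented with many short runs or with one long run. Without (2), these two implementations behave differently.

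### 4.1. Many short runs

Suppose that we make independent runs of length $n$ and keep those that end in a window $K$. The retained values are a sample from $P^n(x,\cdot\mid K)$. By Theorem 1,

$$\|P^n(x,\cdot\mid K)-\mathcal M^*_\alpha(\cdot\mid K)\|\to0.$$

The probability of keeping a run is asymptotic to $c_n\mathcal M^*_\alpha(K)$. This is $e^{-o(n)}$, since $c_{n+1}/c_n\to1$.

For logarithmic tails we can find the exact order of the error. Put $\bar\alpha(r)=\alpha_0(|u|>r)$.

**Theorem 2.** *Suppose that $s\mapsto\bar\alpha(e^s)$ varies regularly at infinity with index $-\gamma$, where $\gamma\ge0$. Put $t_n=\bar\alpha(e^{n/a})$ and fix $x$.*

*(i) $\|c_n^{-1}P^n(x,\cdot)-\mathcal M^*_\alpha\|_\varepsilon=O(t_n)$.*

*(ii) There is $r_0<\infty$ such that, for every window $K\supseteq[-r_0,r_0]$,*

$$\|P^n(x,\cdot\mid K)-\mathcal M^*_\alpha(\cdot\mid K)\|\asymp t_n,\qquad n\to\infty.$$

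*(iii) If $\gamma>1$, so that (2) holds, then for every window $K$,*

$$P^n(x,K)-\mathcal M_\alpha(K)\sim\frac{nt_n}{\gamma-1}\mathcal M_\alpha(K),\qquad\text{whereas}\qquad\frac{P^n(x,K)}{\ell(\infty)c_n}-\mathcal M_\alpha(K)=O(t_n).$$

**Proof.** (i) The function $\bar\alpha$ is slowly varying. We claim that

$$\int\min(|u|/r,\,r/|u|)\,\alpha_0(du)=o(\bar\alpha(r)).$$

For $0<\eta<1$, the region $|u|\le\eta r$ contributes at most $r^{-1}\int_0^{\eta r}\bar\alpha(v)\,dv\sim\eta\bar\alpha(r)$. The region $|u|>r/\eta$ contributes at most $\eta\bar\alpha(r)$, and the remaining region has mass $o(\bar\alpha(r))$. This proves the claim.

Now compare each of the integrands defining the quantities below with the indicator of $\{|u|>r\}$. In the last case take $r=|w|$ and use (11). We obtain, as $r\to\infty$ and as $w\to\infty$ in $\Omega_\kappa$,

$$\tau(r)\sim\bar\alpha(r),\qquad\frac{r\ell'(r)}{\ell(r)}\sim a\bar\alpha(r),\qquad1-wG(w)=\int\frac{u\,\alpha_0(du)}{u-w}\sim\bar\alpha(|w|). \tag{19}$$

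Since $\log\rho(s)\sim s$, we have $\tau(\rho(s))\sim\bar\alpha(e^s)$. For each $\eta>0$, the probability that $|S_n-n/a|>\eta n$ is exponentially small, while $c_nt_n=e^{-o(n)}$. So (7) gives $d_n\sim c_nt_n$. In particular $d_{n+1}/d_n\to1$, and the sum in (9) is $O(d_n)$.

(ii) The upper bound follows from (i). For the lower bound, (15) and (19) give

$$\frac d{ds}\log H_0(F_s(i))=a-\frac a{(F_s(i)-x)\,G(F_s(i))}\sim-a\tau(\rho(s)),\qquad s\to\infty.$$

Here we used $xG(w)=O(1/|w|)=o(\bar\alpha(|w|))$. Integrating over $[s,s+1]$ and using (16),

$$H_0(F_{s+1}(i))-H_0(F_s(i))\sim-a\,\frac{\tau(\rho(s))}{\ell(\rho(s))}.$$

The left-hand side is bounded, and $\Pr(S_n\le T)=o(d_n)$ for every $T$. With $z_1=F_1(i)$, formula (13) therefore gives $H_n(z_1)-H_n(i)\sim-ad_n$. In other words, the function

$$f(y)=e^{a\psi(z_1)}(z_1-y)^{-a}-e^{a\psi(i)}(i-y)^{-a}$$

satisfies $\mu_n(f)\sim-ad_n$. It also satisfies $\mathcal M^*_\alpha(f)=0$ and $|f(y)|\le C(1+|y|)^{-a}$.

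We now localize $f$. Take $\varepsilon<\min(a,1)/2$ and $K_0=[-r_0,r_0]$. Put $f_0=(f-b)I_{K_0}$, with $b$ chosen so that $\mathcal M^*_\alpha(f_0)=0$. For large $r_0$ we have $|b|\le Cr_0^{\varepsilon-a}$, and so

$$|f(y)-f_0(y)|\le Cr_0^{2\varepsilon-a}(1+|y|)^{-\varepsilon}.$$

Since $\mathcal M^*_\alpha(f-f_0)=0$, part (i) gives $|\mu_n(f-f_0)|\le Cr_0^{2\varepsilon-a}d_n$. Fix $r_0$ so large that $|\mu_n(f_0)|\ge ad_n/2$ for all large $n$. If $K\supseteq K_0$, the integrals of the bounded function $f_0$ under the two conditional laws differ by at least $ad_n/(2\mu_n(K))$. This is of order $t_n$.

(iii) By (19) and Karamata's theorem,

$$\log\frac{\ell(\infty)}{\ell(\rho(s))}\sim\frac{as\,\bar\alpha(e^s)}{\gamma-1}.$$

The concentration of $S_n$ and (7) then give $\ell(\infty)c_n-1\sim nt_n/(\gamma-1)$. By (i), $P^n(x,K)=\ell(\infty)c_n\mathcal M_\alpha(K)+O(t_n)$, and both assertions follow. □

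**Remark.** The boundary $\gamma=1$ for the existence of the mean leaves no trace in (ii). For $\gamma>1$, part (iii) refines the polynomial convergence studied by Jarner and Tweedie (2002). On bounded sets, the leading error of the usual algorithm is a common factor, and this factor can be computed from (5) and divided out.

### 4.2. One long run

Summing the limit theorem over $n$ decides when a single run is enough. The resulting test has the form of those of Shiga (1990), for processes of Ornstein–Uhlenbeck type, and Zerner (2018). For $\alpha$ on $[0,\infty)$ it overlaps with the conditions of Alsmeyer *et al.* (2017). Here $\alpha$ may have arbitrary tails on both sides, and the test shows that cancellation between large terms of opposite sign never affects recurrence.

**Corollary 1.** *If $\int_1^\infty\{r\ell(r)\}^{-1}dr<\infty$, then $|\Gamma_n|\to\infty$ almost surely, for every $x$. Otherwise the chain is Harris recurrent, and for every $x$, every window $K$ and every Borel set $A\subseteq K$,*

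$$\frac{\sum_{j\le n}I_A(\Gamma_j)}{\sum_{j\le n}I_K(\Gamma_j)}\to\mathcal M^*_\alpha(A\mid K)\qquad a.s.$$

**Proof.** From (5), $\sum_{n\ge0}c_n=a\int_1^\infty\{r\ell(r)\}^{-1}dr$. If this is finite, apply Theorem 1(ii) and the Borel–Cantelli lemma.

If it is infinite, then $\sum_nP^n(x,A)=\infty$ for every $x$ whenever $\mathcal M^*_\alpha(A)>0$. Being invariant, $\mathcal M^*_\alpha$ is then a maximal irreducibility measure, and the chain is recurrent. A recurrent chain is Harris recurrent on an absorbing set of full measure (Meyn and Tweedie 1993, Theorem 9.0.1). So, for $\mathcal M^*_\alpha(A)>0$, the function $f(x)=\Pr_x(\Gamma_n\in A\text{ infinitely often})$ equals 1 at some point.

Since $f=Pf$, Lemma 2 with $\varepsilon=0$ gives

$$f=P^nf=N^nf+\sum_{j=0}^{n-1}P^{n-1-j}LN^jf.$$

The first term is at most $\theta_0^n$. The kernel $P$ multiplies Lipschitz constants by at most $a/(a+1)$, so the sum has Lipschitz constant at most $C\sum_{j<n}\theta_0^j\{a/(a+1)\}^{n-1-j}$, which tends to zero. Hence $f\equiv1$, and the chain is Harris recurrent. For such a chain, ratios of additive functionals converge almost surely to the ratios of their integrals under the invariant measure (Meyn and Tweedie 1993, Theorem 17.3.2). □

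## 5. The Dirichlet process conditioned to have a mean

When (2) fails, the event that $P_\alpha$ has a mean has probability zero. The next result gives a meaning to conditioning on it. The space of probability measures on $\mathbb R$ carries the topology of weak convergence.

**Theorem 3.** *There is a σ-finite measure $\mathcal D^*_\alpha$, carried by the discrete probability measures with a finite mean, with the following properties.*

*(i) It is invariant for the chain $P_n$, and its image under the mean is $\mathcal M^*_\alpha$.*

*(ii) For every $x$ and every window $K$, the conditional law of $P_n$ given $\Gamma_n\in K$ converges weakly to $\mathcal D^*_\alpha(\,\cdot\mid\text{mean}\in K)$.*

*Under (2), $\mathcal D^*_\alpha$ is $\ell(\infty)$ times the law of $P_\alpha$. Otherwise the two are mutually singular.*

**Proof.** Let $\lambda$ be the law of $(X_1,Y_1)$, and regard $\xi_j=(X_j,Y_j)$ as the coordinates of $(\mathbb R\times(0,1))^{\mathbb N}$. As in the construction of Sethuraman (1994), put $R_0=1$ and

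$$R_m=Y_1\cdots Y_m,\qquad p_j=R_{j-1}-R_j,\qquad B_m=\sum_{j\le m}p_jX_j,\qquad\tilde B_m=\sum_{j\le m}p_j|X_j|.$$

We construct a σ-finite measure $Q$ on this sequence space such that:

(a) the pair $(\xi_1,(\xi_2,\xi_3,\dots))$ has image measure $\lambda\otimes Q$;

(b) $R_m\to0$ and $\tilde B_\infty<\infty$ almost everywhere;

(c) $B_\infty$ has image measure $\mathcal M^*_\alpha$.

Under (2), take $Q=\ell(\infty)\lambda^{\mathbb N}$. Suppose now that (2) fails. The image $\tilde\alpha$ of $\alpha$ under $u\mapsto|u|$ is then not concentrated at one point, and it has *the same* $\ell$ and $c_n$ as $\alpha$. Let $\tilde P$ and $\tilde{\mathcal M}$ be its kernel and limit measure. By Theorem 1, $\tilde{\mathcal M}$ is carried by $[0,\infty)$, and $\tilde V(r):=\tilde{\mathcal M}((-\infty,r])\sim\ell(r)$.

Let $Q_m$ be the image of $\tilde{\mathcal M}\otimes\lambda^m$ under

$$(v,\xi_1,\dots,\xi_m)\mapsto(\tilde B_m+R_mv,\xi_1,\dots,\xi_m).$$

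Since $\tilde{\mathcal M}$ is invariant, the $Q_m$ are consistent. Call the first coordinate $W$, and apply Kolmogorov's extension theorem on each set $\{k\le W<k+1\}$, where the masses are finite. We obtain a measure $Q$ for $(W,\xi_1,\xi_2,\dots)$. Put $Z_m=W-\tilde B_m$. Then $Z_m$ is non-negative and non-increasing, and $(Z_m/R_m,\xi_1,\dots,\xi_m)$ has image $\tilde{\mathcal M}\otimes\lambda^m$.

For $0<\eta<r$,

$$Q(W\le r,\ R_m>\eta)\le\tilde V(r/\eta)\,\lambda^m(R_m>\eta)\to0.$$

So $R_m\to0$ almost everywhere. Next put

$$\Delta(\delta)=\sup_{v\ge1/\delta}\frac{\tilde V(rv)-\tilde V(\eta v)}{\tilde V(v)},$$

which tends to zero with $\delta$ by slow variation. Then

$$Q(W\le r,\ Z_m>\eta,\ R_m\le\delta)\le\Delta(\delta)\int_{\{\tilde B_m\le r\}}\tilde V(1/R_m)\,d\lambda^m\le\Delta(\delta)\,\tilde V(r+1).$$

The last step holds because the integral equals $Q(\tilde B_m\le r,\ Z_m\le1)$. Letting $m\to\infty$ and then $\delta\to0$, we find that $Z_m\to0$ almost everywhere. Thus $W=\tilde B_\infty$, and $Q$ may be regarded as a σ-finite measure on the sequence space satisfying (b). Property (a) holds because $(\xi_1,(Z_1/R_1,\xi_2,\dots,\xi_{m+1}))$ has image $\lambda\otimes Q_m$ for every $m$.

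To prove (c), let $\nu$ be the image of $Q$ under $B_\infty$. By (a) it is invariant for $P$, and clearly $\nu([-r,r])\ge\tilde V(r)$. For $n\ge m$ we have $|B_n|\le|B_m|+\tilde B_n-\tilde B_m$. Under $\lambda^{\mathbb N}$, the law of $B_n$ is $P^n(0,\cdot)$, as is seen by reversing the order of the innovations. Therefore

$$P^n(0,[-r,r])\ge\int\tilde P^{n-m}\big(0,(-\infty,(r-|B_m|)/R_m]\big)\,d\lambda^m.$$

Divide by $c_n$ and let $n\to\infty$. Theorem 1(ii), applied to both $\alpha$ and $\tilde\alpha$, and Fatou's lemma give

$$\mathcal M^*_\alpha([-r,r])\ge Q(|B_m|+Z_m\le r).$$

Letting $m\to\infty$ gives $\nu((-r,r))\le\mathcal M^*_\alpha([-r,r])$. So $\nu$ is locally finite and $\nu([-r,r])\sim\ell(r)$. By Theorem 1(iii), $\nu=\mathcal M^*_\alpha$.

Let $\mathcal D^*_\alpha$ be the image of $Q$ under $\sum_jp_j\delta_{X_j}$. Assertion (i) follows from (a)–(c). The last assertion follows from Sethuraman's representation and, when (2) fails, from the fact that $P_\alpha$ almost surely has no finite mean.

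For (ii), note that $P_n$ has the law of $\Pi_n=\sum_{j\le n}p_j\delta_{X_j}+R_n\delta_x$ under $\lambda^{\mathbb N}$. Given that the mean of $\Pi_n$ lies in $K$, the vector $(\xi_1,\dots,\xi_m)$ has $\lambda^m$-density

$$\frac{P^{n-m}(x,(K-B_m)/R_m)}{P^n(x,K)}\longrightarrow\frac{\mathcal M^*_\alpha((K-B_m)/R_m)}{\mathcal M^*_\alpha(K)},\qquad n\to\infty.$$

By (a) and (c), the limit is the density of the same vector under $Q(\cdot\mid B_\infty\in K)$. Scheffé's lemma gives convergence in total variation for each $m$. Finally, $\Pi_m$ is within $R_m$ in total variation of both $\Pi_n$, $n\ge m$, and $\sum_jp_j\delta_{X_j}$. Since $R_m\to0$ almost everywhere under $Q$, weak convergence follows. □

## 6. Applications

The definition of $\ell$ gives

$$\log\ell(e^s)=a\int_0^s\bar\alpha(e^v)\,dv+O(1), \tag{20}$$

which is convenient in examples.

**Example 1.** Let $\alpha_0$ be the law of $e^{\sigma Z}$, where $Z$ is standard Cauchy and $\sigma>0$. The chain then attempts to simulate the moment generating function, at $\sigma$, of a Dirichlet process with Cauchy base measure. This functional is almost surely infinite.

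Here $\bar\alpha(e^s)=\sigma/(\pi s)+O(s^{-3})$. By (20) and (7), $\ell(r)\asymp(\log r)^{a\sigma/\pi}$ and $c_n\asymp n^{-a\sigma/\pi}$. For all $a$ and $\sigma$, short runs recover $\mathcal M^*_\alpha$ on large windows with an error of exact order $1/n$. One long run succeeds if and only if $a\sigma\le\pi$. Attaching signs to the $X_n$ changes $\mathcal M_\alpha^*$, but none of these conclusions.

The boundary case $a=1$, $\sigma=\pi$ has a closed form. Consider

$$m(z)=\int_0^\infty\frac{dy}{(1+y)(z-y)}=\frac{\log z-i\pi}{1+z},\qquad z\in\mathbb H.$$

The bounded harmonic function $-\arg m$ has boundary value $\pi$ at $y<0$ and $\operatorname{arccot}(\pi^{-1}\log y)$ at $y>0$. In both cases this equals $\pi\alpha_0((y,\infty))$, which is the boundary value of $\operatorname{Im}\psi$. Hence $e^{-\psi}=bm$ for some $b>0$, and $\mathcal M^*_\alpha(dy)=b\,dy/(1+y)$ on $(0,\infty)$. Theorem 1(iii) gives $\ell(r)\sim b\log r$, so that $c_n\sim1/(bn)$. For every $x$ and every bounded Borel set $A$, therefore,

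$$nP^n(x,A)\to\int_{A\cap(0,\infty)}\frac{dy}{1+y}.$$

**Example 2.** Suppose that $\bar\alpha(e^s)=s^{-2}$ for large $s$. The mean exists, and $t_n=a^2/n^2$ for large $n$. By Theorem 2(iii), the usual algorithm overestimates the probability of every window by a relative amount asymptotic to $a^2/n$. Dividing its output by $\ell(\infty)c_n$ reduces the bias to $O(n^{-2})$, with no further simulation.

## 7. Conclusions

Condition (2) decides whether the limit of the algorithm has finite mass, but it is not needed for a limit to exist. For every parameter that is not concentrated at one point, the simulated distribution has a limiting shape on bounded sets. This shape is described by the Cifarelli–Regazzini identity with one, possibly divergent, constant removed. Many short runs recover it on every window, while one long run does so exactly when the integral in Corollary 1 diverges. In particular, merging trace plots and a stable histogram within a window are not evidence that the mean exists.

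The constants $\theta$ and $C$ in (9) come from a compactness argument, and we have not evaluated them. Our error bounds therefore give orders of magnitude rather than numerical guarantees. The normalization $c_n$ and the transform of the limit, on the other hand, are explicit integrals in $\alpha$.
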